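# The critical mass of biased agents in opinion dynamics, with an application to generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents that average their opinions over a fixed, connected, undirected weighted network. Each agent rescales its step by a susceptibility in $[\sigma,1]$, which may depend arbitrarily on state and time. We prove that, on every such network, the weight of each agent in the final consensus is $O(N^{-c\sigma^2/\log(2/\sigma)})$, with universal constants. As $\sigma\to0$, the exponent is optimal up to logarithmic factors: on suitable weighted trees, $N^{O(\sigma^2\log^{11}(1/\sigma))}$ agents can hold almost all the weight. For every $\sigma<1$, a vanishing fraction of the agents can do so on a cycle. These results carry over to the generalized Nash equilibrium (GNE) selected by a biased forward-backward scheme, when the pseudogradient is affine, symmetric and monotone, the steps are small, and the scheme starts near a regular equilibrium.**

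## I. Introduction

In GNE seeking under partial-decision information, agents estimate the decisions of their opponents by averaging with their neighbors [2]. Franci, Fabiani and Zino [1], building on [3], model biased agents by multiplying each averaging step by a state-dependent *susceptibility* in $[\sigma,1]$. In their simulations of a game with multiple equilibria, the susceptibilities change which equilibrium is reached, and some agents pull it in their favor. They single out the study of this dependence as a key open problem.

We ask how strong the effect can be: how many agents does it take to decide the outcome? The relevant quantity is an agent's *social power*, the weight of its initial opinion in the consensus. Vanishing social power is the classical criterion for the wisdom of crowds [4], [5].

For constant susceptibilities $a_i$, power is proportional to $1/a_i$, and hence is at most $1/(\sigma N)$. For varying susceptibilities, there is in general no conserved average. The theory of balanced time-varying averaging [6] gives convergence, but we know of no result showing that power vanishes on general networks. Indeed, it need not vanish if the bias may depend on the sender. On a path where everyone gives weight $1$ to the left neighbor and $\sigma$ to the right one, the first agent has power at least $1-\sigma$.

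The closest results concern controlled random walks. De la Rue [7] and Gurel-Gurevich, Peres and Zeitouni [8] showed that a walk on $\mathbb Z$ with controlled laziness is at a given site at a given late time with polynomially small probability. By [8], the exponent tends to zero as the control becomes stronger. Armstrong and Zeitouni [9] characterized the exponent for martingales in $\mathbb R^d$. These proofs use Euclidean scaling, which a general network lacks. From [8] we borrow the plan of losing probability at each scale, and the strategy of running fast to a target and then slowing down.

Our contribution is three-fold.

1. We bound social power by $O(N^{-c\sigma^2/\log(2/\sigma)})$, with no assumption on degrees, weights or spectral gap (Theorem 1). Time reversal takes the place of geometry.
2. We show that social power controls the selected GNE, locally and for small steps, in a class of games with the structure of the Nash–Cournot example of [1] (Theorem 2).
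3. We construct networks on which a vanishing minority decides the outcome (Theorems 3 and 4). It suffices that agents are more receptive to good news than to bad news, a documented bias [10].

Thus, as $\sigma\to0$, the smallest coalition that can decide the outcome has size $N^{\sigma^{2+o(1)}}$, in the sense of Corollary 1.

*Notation:* The agents form the set $\mathcal I=\{1,\dots,N\}$, with $N\ge2$. The network has weights $w_{ij}\ge0$, maximal weighted degree $d_{\max}$, and Laplacian $L$ with second eigenvalue $s_2(L)$. We write $L_n=L\otimes I_n$ and $\|y\|_Q=(y^\top Qy)^{1/2}$. The expectation of $Y$ restricted to an event $E$ is $\mathbb E[Y;E]$.

## II. Problem formulation

Agent $i$ chooses $x_i$ in a box $\Omega_i$ to minimize a cost $J_i$ that is convex in $x_i$, subject to $C\boldsymbol x=\sum_iC_ix_i\le d\in\mathbb R^m$. Here $\boldsymbol x\in\Omega=\prod_i\Omega_i\subset\mathbb R^n$. The pseudogradient is $F=\mathrm{col}((\nabla_{x_i}J_i)_i)$. A variational GNE (v-GNE) is a point satisfying all the agents' Karush-Kuhn-Tucker (KKT) conditions with a common multiplier.

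Agent $i$ keeps an estimate $\hat x_i\in\mathbb R^n$ whose $i$-th block is $x_i$. Let $\mathcal R$ be the matrix with $\mathcal R\hat{\boldsymbol x}=\boldsymbol x$. Set $F_p(\hat{\boldsymbol x})=\mathrm{col}((\nabla_{x_i}J_i(\hat x_i))_i)$ and $\mathbf C=\mathrm{diag}((C_i)_i)$, and let the $N$ blocks of $\boldsymbol d$ sum to $d$. We consider

$$
\begin{aligned}
\hat{\boldsymbol x}^{k+1}&=\mathrm{proj}\big[\hat{\boldsymbol x}^k-\kappa \mathbf A^kL_n\hat{\boldsymbol x}^k-\gamma\mathcal R^\top(F_p(\hat{\boldsymbol x}^k)+\mathbf C^\top\boldsymbol\lambda^k)\big],\\
\boldsymbol z^{k+1}&=\boldsymbol z^k+\tau L_m\boldsymbol\lambda^k,\\
\boldsymbol\lambda^{k+1}&=\mathrm{proj}_{\ge0}\big[\boldsymbol\lambda^k-\tau L_m(\boldsymbol\lambda^k+\boldsymbol z^k)+\beta(\mathbf C\boldsymbol x^k-\boldsymbol d)\big].
\end{aligned}\tag{1}
$$

The first projection keeps each $x_i$ in $\Omega_i$, and $\mathbf A^k$ is the diagonal matrix of susceptibilities. This is [1, Alg. 1] without relaxation, with uniform steps, and with the constraints and dual variables rescaled by $\sqrt{\beta/\tau}$.

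On each coordinate, the communication term acts as the opinion dynamics [1, Eq. (3)]:

$$u^{k+1}=(I-\kappa A^kL)u^k,\qquad A^k=\mathrm{diag}((a_i^k)_{i\in\mathcal I}).\tag{2}$$

*Standing Assumption 1:* The network is connected, $w_{ij}=w_{ji}$, and $0<\kappa d_{\max}<1$. □

*Standing Assumption 2:* All susceptibilities lie in $[\sigma,1]$, where $0<\sigma<1$. The rule generating them is arbitrary. □

*Lemma 1:* There are probability vectors $p^k$, determined by $A^k,A^{k+1},\dots$, such that (2), started from $u^k$ at time $k$, converges to $(p^{k\top}u^k)\mathbf 1$. Moreover, there are $\rho<1$ and $H\in\mathbb N$, depending only on $L,\kappa,\sigma$, such that for all $i,k$,

$$\|L^{1/2}u^{k+1}\|\le\rho\|L^{1/2}u^k\|,\qquad \frac{\sigma}{2N}\le\frac1H\sum_{l=1}^Hp_i^{k+l}\le\frac{2}{\sigma N}.\quad\square$$

*Proof:* On the range of $L$, the symmetric matrix $L^{1/2}A^kL^{1/2}$ has spectrum in $[\sigma s_2(L),2d_{\max}]$. This gives the contraction. The matrices in (2) are stochastic, so convergence follows, with $p^{k\top}=p^{k+1\top}(I-\kappa A^kL)$.

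Choose $\psi$ with $L\psi=e_i-\mathbf 1/N$. Then

$$(p^{k+1}-p^k)^\top\psi=\kappa\Big(p_i^{k+1}a_i^k-\frac1N\sum_jp_j^{k+1}a_j^k\Big).$$

The left side telescopes. Hence averages of $p_i^{k+1}a_i^k$ over $H$ steps are within $O(1/H)$ of $[\sigma/N,1/N]$. ■

*Definition 1:* The *social power* of agent $i$ is $p_i=p_i^0$, and that of a coalition $\mathcal S$ is $p(\mathcal S)=\sum_{i\in\mathcal S}p_i$. The *critical mass* $\mathfrak m(N,\sigma)$ is the least $|\mathcal S|$ with $p(\mathcal S)\ge1/2$, over all admissible $N$-agent networks, steps and susceptibilities. □

*Remark 1:* We do not use the convergence analysis of [1], because the cocoercivity stated in [1, Lemma 2] can fail. For two agents joined by a unit edge and $A=\mathrm{diag}(1,\sigma)$, we have $u^\top ALu=(u_1-u_2)(u_1-\sigma u_2)$, which takes negative values. □

## III. A universal bound on social power

Read backwards in time, (2) describes a random walk whose speed is controlled, and $p_o$ is the probability that it is at $o$ at a distant deadline. We show that no control makes this probability large.

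### A. Excursions and countdowns

Fix $o\in\mathcal I$. Let $X$ be the continuous-time walk that jumps from $i$ to $j$ at rate $w_{ij}$, and let $T$ be its hitting time of $o$. For Lipschitz $\varphi$, the Markov property shows that $\phi(i)=\mathbb E_i\varphi(T)$ satisfies

$$(L\phi)(i)=\mathbb E_i\varphi'(T),\qquad i\ne o.\tag{3}$$

The *excursion measure* is $\mathbb M=\sum_jw_{oj}\mathbb P_j$, on paths stopped at $o$. We denote the duration of an excursion by $\zeta$. The density of an excursion is the product of the weights of its edges and of exponential holding factors. Since the weights are symmetric, $\mathbb M$ is invariant under time reversal. Define

$$\nu(t)=\mathbb M(\zeta>t),\qquad V(t)=1+\int_0^t\nu=1+\mathbb M[\min(\zeta,t)].$$

The function $V$ is strictly increasing and concave, so $V(st)\le sV(t)$ for $s\ge1$. Taking $\varphi(T)=T$ in (3) and using $\mathbf 1^\top L=0$ gives $V(\infty)=N$.

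Let $\ell_t$ be the time spent at $o$ up to time $t$. Decomposition at the last visit to $o$ gives $t=\mathbb E_o\ell_t+\int_0^t\mathbb E_o\ell_{t-r}\,\nu(r)dr$. Applying this identity at $t$ and at $2t$, we obtain

$$t/V(t)\le\mathbb E_o\ell_t\le 2t/V(t).\tag{4}$$

*Definition 2:* Let $K\ge2$ be a power of two. Let $X$ start at $o$ and be Markov with respect to a filtration $(\mathcal F_s)$. A *countdown* is an adapted, absolutely continuous process $R$ with $1\le-\dot R_s\le K$. We call $R_s$ the *reading* at time $s$. □

Write $R(e)$ for the reading at the start of an excursion $e$. Since $X$ leaves $o$ for $j$ at rate $w_{oj}$, the strong Markov property gives, for $\Psi\ge0$,

$$\mathbb E\sum_e\Psi(R(e),e)=\mathbb E\int\mathbb M[\Psi(R_s,\cdot)]\,d\ell_s.\tag{5}$$

We ignore null events, such as a jump at a prescribed reading.

### B. Estimates on one range of scales

Let $R_0=t$, and suppose that $t'>0$ satisfies $V(t)=64K^2V(t')$. Set

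$$S=\inf\{s:X_s=o,\ R_s\le t'\},\qquad Z=R_S.$$

The event $Z\le0$ means that the walk misses its deadline. We first show that this has probability at least of order $K^{-2}$.

*Lemma 2:* $\mathbb P(Z\le0)\ge2^{-9}K^{-2}$. □

*Proof:* Put $f=\mathbb P(Z\le0)$ and $\epsilon=2^{-7}K^{-2}$, and suppose that $f<\epsilon/4$.

*Step 1.* Fix $r\in[t',t/(4K)]$. We claim that, with probability at least $1/2$, the walk is at $o$ at some reading in $[r,4Kr]$.

Let $B_y=\{i:\mathbb P_i(T>y)\le\epsilon\}$. At each reading $y\in\{2r,4r,8r,\dots\}$ with $y\le t$, test whether $X\in B_y$. After the first failed test, $Z\le0$ has conditional probability greater than $\epsilon$. Thus some test fails with probability at most $f/\epsilon<1/4$.

Suppose that all tests pass, but the walk avoids $o$ at the readings in $[r,4Kr]$. Then an excursion starts at a reading in $(v,2v]$ and ends below $r$, where $v/r\ge4K$ is a power of two. Set $r_j=v/(2K)^j$, and let $l\ge1$ be the largest index with $r_l\ge2r$. Note that $r_{l+1}\in\{r,r/2,r/4,\dots\}$.

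Reverse this excursion. It lies in $B_{r_j}$ at times $s_j$, with $s_l<\dots<s_1$. Since $-\dot R\le K$,

$$s_l\ge r_{l+1},\qquad s_{j-1}-s_j\ge r_j\quad(2\le j\le l),\qquad \zeta-s_1>r_1.$$

The paths admitting such times have $\mathbb M$-measure at most $\nu(r_{l+1})\epsilon^l$. To see this, choose $s_l,\dots,s_1$ successively, each as early as possible. These are stopping times, and after each of them the required survival has conditional probability at most $\epsilon$.

By (4), the expected time spent at $o$ at readings in $(v,2v]$ is at most $2v/V(r)$. Use (5), sum over $v=(2K)^{l+1}r_{l+1}$, and note that $y\nu(y)\le2\int_{y/2}^y\nu$. The event under consideration has probability at most

$$\sum_{l\ge1}\frac{2(2K)^{l+1}\epsilon^l}{V(r)}\sum_{y\in\{r,r/2,\dots\}}y\nu(y)\le8K\sum_{l\ge1}(2K\epsilon)^l\le\frac14.$$

This proves the claim.

*Step 2.* For $y\in(8Kt',t]$, apply the claim with $r=y/(4K)$. For a time $y/(8K^2)$ after the first such visit, the reading stays in $[y/(8K),y]$. By (4),

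$$\mathbb E\int\nu(R_s)\mathbf 1_{\{y/(8K)\le R_s\le y\}}d\ell_s\ge\frac{y\,\nu(y)}{16K^2V(y)}.$$

Integrating against $dy/y$ gives

$$\log(8K)\;\mathbb E\int\nu(R_s)\mathbf 1_{\{R_s>t'\}}d\ell_s\ge\frac1{16K^2}\log\frac{V(t)}{V(8Kt')}\ge\frac{\log(8K)}{16K^2}.$$

By (5), the expectation on the left counts the excursions with $\zeta>R(e)>t'$. There is at most one, and it forces $Z\le0$. Hence $f\ge1/(16K^2)$, a contradiction. ■

The walk could still escape this loss on later scales by returning to $o$ only just before the deadline. The next lemma limits that possibility. Its proof places the same additive functional in two supermartingales, one running forwards in time and one backwards.

*Lemma 3:* Let $q=50K^2$, and set $\xi=V(t')/V(Z)$ on $\{Z>0\}$. Then

$$\mathbb E[\xi^{1/(2q+2)};Z>0]\le(9K)^{1/(q+1)}.\quad\square$$

*Proof:* For $y>0$, define

$$W(y,i)=\mathbb E_i\min(1,2y/T),\qquad g(y,i)=\frac{\mathbb E_i[1/T;\,T>2y]}{W(y,i)}.$$

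Then $W(y,o)=1$, $g(y,o)=0$, and $g$ is nonincreasing in $y$.

*Forward estimate.* By (3), the drift of $W(R_s,X_s)$ away from $o$ is

$$\mathbb E_{X_s}\big[2\dot R_s/T+2R_s/T^2;\,T>2R_s\big]\le-gW.$$

At $o$ the drift is nonpositive, since $W\le1$. Thus $W(R_s,X_s)\exp\int_0^sg$ is a supermartingale while the reading is positive. Let $\Gamma=\exp\int_0^Sg(R_s,X_s)ds$. Stopping at $S$ or at a small positive reading, and letting that reading tend to zero, gives

$$\mathbb E[\Gamma;Z>0]\le1.\tag{6}$$

*Backward estimate.* Set

$$\psi(r,T)=(r+T)\min\{1,(4Kr/T)^2\},\qquad Y(r,i)=\mathbb E_i\psi(r,T).$$

For $T<4Kr$, we have $\partial_r\psi-\partial_T\psi=0$. For $T>4Kr$,

$$\partial_r\psi-\partial_T\psi=32K^2(1+r/T)^2\,r/T\le qr/T.$$

Also $\psi\ge r\min(1,4Kr/T)$, so $Y(r,i)\ge rW(2Kr,i)$. By (3),

$$(\partial_r-L)Y\le q\,g(2Kr,\cdot)\,Y\qquad\text{away from }o.$$

Let $\check X$ denote the reversal of an excursion, and put $\Gamma_\delta=\exp\int_\delta^\zeta g(2Kr,\check X_r)dr$. Under $\mathbb M$, the process $\check X$ is again the walk stopped at $o$. Hence $Y(r,\check X_r)\exp(-q\int_\delta^rg)$ is a nonnegative supermartingale on $[\delta,\zeta]$. Since $Y(\zeta,o)=\zeta$ and $\psi(\delta,\zeta-\delta)\le\min(\zeta,5K\delta)$,

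$$\mathbb M[\zeta\,\Gamma_\delta^{-q};\zeta>\delta]\le V(5K\delta)\le5KV(\delta).\tag{7}$$

*Combination.* Suppose that $0<Z\le\delta\le t'/(2K)$. Then $S$ ends an excursion with $\zeta>\delta$. For $\delta\le r\le\zeta$, the reading at time $S-r$ is at most $\delta+Kr\le2Kr$. Consequently $\Gamma\ge\Gamma_\delta$, and the excursion starts at a reading in $[t',2K\zeta]$. For fixed $\zeta$, (4) bounds the expected time spent at $o$ at these readings by $4K\zeta/V(t')$. Therefore (5) and (7) give

$$\mathbb E[\Gamma^{-q};0<Z\le\delta]\le20K^2V(\delta)/V(t').$$

This also holds for $\delta>t'/(2K)$, when the right side exceeds one. Thus $\mathbb E[\Gamma^{-q};Z>0,\xi\ge y]\le\min(1,20K^2/y)$, and integration yields

$$\mathbb E[\Gamma^{-q}\sqrt\xi;Z>0]\le2\sqrt{20}\,K\le9K.$$

Finally, write $\xi^{1/(2q+2)}=\Gamma^{q/(q+1)}(\Gamma^{-q}\sqrt\xi)^{1/(q+1)}$, and apply Hölder's inequality and (6). ■

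### C. The main bound

*Proposition 1:* Let $\alpha=2^{-12}K^{-2}/\log(9K)$. For every countdown with $R_0=t>0$ and every $t_0>0$,

$$\mathbb P\big(X\text{ is at }o\text{ at some reading in }(0,t_0]\big)\le2\big(V(t_0)/V(t)\big)^\alpha.\quad\square$$

*Proof:* We have $(2q+2)\alpha\le1/2$. In the setting of §III-B, Hölder's inequality and Lemmas 2 and 3 give

$$\mathbb E[\xi^\alpha;Z>0]\le(9K)^{2\alpha}\,\mathbb P(Z>0)^{1/2}\le(9K)^{-2\alpha}\le(64K^2)^{-\alpha}.$$

Equivalently, $\mathbb E[V(Z)^{-\alpha};Z>0]\le V(t)^{-\alpha}$.

Repeat this step, conditionally on the past, as long as the current reading $R$ is positive and $V(R)\ge64K^2V(t_0)$. The number of repetitions is bounded, and the final reading $Z_*$ satisfies $\mathbb E[V(Z_*)^{-\alpha};Z_*>0]\le V(t)^{-\alpha}$. Every repetition has $t'\ge t_0$. Hence the event in the statement implies $Z_*>0$ and $V(Z_*)<64K^2V(t_0)$. The claim follows, since $(64K^2)^\alpha\le2$. ■

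*Theorem 1:* There is a universal constant $c_0$ such that, under Standing Assumptions 1 and 2,

$$\max_{i\in\mathcal I}p_i\le c_0N^{-\vartheta(\sigma)},\qquad\vartheta(\sigma)=\frac{2^{-23}\sigma^2}{\log(288/\sigma)}.\quad\square$$

*Proof:* Absorb $\kappa$ into the weights. Then $I-L$ is stochastic and $V(t)\le1+t$.

Take three independent objects: a Markov chain started at $o$ with transition matrix $I-L$, i.i.d. uniform variables $U_k$ on $[0,1]$, and a unit-rate Poisson process. For $k=2^J-1,\dots,0$, let a particle at vertex $i$ advance one step along the chain if $U_k\le a_i^k$. Its transition matrix at step $k$ is $I-A^kL$. Hence the probability that it ends at $o$ tends to $p_o$ as $J\to\infty$.

Advancing the same chain at the Poisson arrivals produces $X$. Use the filtration generated by $X$, the arrivals, and all the $U_k$, with the latter known at time zero. Let $S_j$ be the arrival time whose index is the number of advances in the steps $k\ge2^j$, so that $S_J=0$. Define $S_*$ likewise, using all steps. These are stopping times, and the particle ends at $X_{S_*}$.

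The number of advances with $2^{j-1}\le k<2^j$ is at most $2^{j-1}$, and at least the number of these $k$ with $U_k\le\sigma$. It is independent of the Poisson process. Choose $j_0$ with $\sqrt N\le\sigma2^{j_0}<2\sqrt N$. By Chebyshev's inequality and a union bound, outside an event of probability $O(N^{-1/2})$, with a universal constant,

$$\sigma2^{j-3}\le S_{j-1}-S_j\le2^j\quad(j_0<j\le J),\qquad S_*-S_{j_0}<2^{j_0+1}.\tag{8}$$

Let $K$ be the power of two in $[16/\sigma,32/\sigma)$, and set $R_0=2^{J+2}$. On $[S_j,S_{j-1})$, for $j_0<j\le J$, let $R$ decrease at rate $K$ while $R>2^{j+1}$. At all other times, let it decrease at rate one. This is a countdown.

On the event (8), downward induction gives $R_{S_j}\in[2^{j+1},2^{j+2}]$ for $j_0\le j\le J$. Indeed, the reading reaches $2^{j+1}$ within a time $\sigma2^{j-3}$ after $S_j$, and then loses at most $2^j$ before $S_{j-1}$. Thus $0<R_{S_*}\le2^{j_0+2}$. Apply Proposition 1 and let $J\to\infty$:

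$$p_o\le2\big(9/(\sigma\sqrt N)\big)^\alpha+O(N^{-1/2}).$$

Finally, $(9/\sigma)^\alpha\le2$ and $\alpha/2\ge\vartheta(\sigma)$. ■

The numerical constants are not optimized, and the bound is meant for $N\to\infty$.

## IV. Convergence analysis and equilibrium selection

We now consider agents at a status quo $\boldsymbol x^\circ$, and ask how far dissenting estimates can move the limit of (1).

*Assumption 3 (regular equilibrium):* We have $F(\boldsymbol x)=Q\boldsymbol x+h$, where $Q\ne0$ is symmetric and positive semidefinite, with nonzero eigenvalues in $[\eta,\ell_F]$, $\eta>0$. The point $\boldsymbol x^\circ\in\mathrm{int}\,\Omega$ is a v-GNE with a strictly complementary multiplier $\lambda^\circ$. The binding rows of $C$ vanish on $\ker Q$. □

All points of $\boldsymbol x^\circ+\ker Q$ near $\boldsymbol x^\circ$ are then v-GNEs. The conditions on $Q$ and $C$ hold in the Nash–Cournot example of [1, §V], where $Q\succeq C^\top\Xi C$ with $\Xi\succ0$.

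Let $\Pi$ be the orthogonal projection onto the range of $L_m$. Choose $\boldsymbol z^\circ$ with $\tau L_m\boldsymbol z^\circ=\beta\Pi(\mathbf C\boldsymbol x^\circ-\boldsymbol d)$. Then $(\mathbf 1\otimes\boldsymbol x^\circ,\boldsymbol z^\circ,\mathbf 1\otimes\lambda^\circ)$ is a fixed point of (1). Let $p_{ij}^k$ denote the weights of Lemma 1 for the susceptibilities realized on coordinate $j$.

*Theorem 2:* Let Assumption 3 hold, and fix $0<\tau<1/(2d_{\max})$ and $\epsilon>0$. Choose the positive numbers $\gamma$, $\beta$ and $\Delta_0$ sufficiently small, in this order. The thresholds may depend on the game, the network and $\kappa,\tau,\sigma,\epsilon$, but not on the susceptibility sequence. Start (1) at $(\hat{\boldsymbol x}^0,\boldsymbol z^\circ,\mathbf 1\otimes\lambda^\circ)$, with $\Delta:=\sum_i\|\hat x_i^0-\boldsymbol x^\circ\|\le\Delta_0$.

Then all estimates converge to a v-GNE $\boldsymbol x^*$. With $y_j=\sum_ip^0_{ij}\hat x^0_{ij}$,

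$$\|\boldsymbol x^*-y\|\le\frac{9\ell_F}{\sigma^2\eta}\,\mathrm{dist}(y,\boldsymbol x^\circ+\ker Q)+\epsilon\Delta.\tag{9}$$

In particular,

$$\|\boldsymbol x^*-\boldsymbol x^\circ\|\le\Big(\frac{10c_0\ell_F}{\sigma^2\eta}N^{-\vartheta(\sigma)}+\epsilon\Big)\Delta.\quad\square\tag{10}$$

*Proof:* Measure all variables from the fixed point. Near it, the slack multipliers remain zero and the other projections are inactive. Delete the slack rows, and consider the resulting linear system with the realized sequence $\mathbf A^k$. We will show that $\hat{\boldsymbol x}$, $\boldsymbol\lambda$ and $L_m\boldsymbol z$ remain $O(\Delta)$. For small $\Delta_0$, this system therefore coincides with (1), by induction on $k$.

Write $\boldsymbol\lambda=\mathbf 1\otimes\bar\lambda+\boldsymbol\lambda_\perp$, where $\boldsymbol\lambda_\perp=\Pi\boldsymbol\lambda$. Let $B=Q^\dagger C^\top$, so that $QB=C^\top$ by Assumption 3. The variable $v=\hat{\boldsymbol x}+\mathbf 1\otimes B\bar\lambda$ satisfies

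$$
\begin{aligned}
v^{k+1}&=(I-\kappa\mathbf A^kL_n)v^k-\gamma\mathcal R^\top\mathcal R(I\otimes Q)v^k+\omega^k,\\
\omega^k&=\mathbf 1\otimes B(\bar\lambda^{k+1}-\bar\lambda^k)-\gamma\mathcal R^\top\mathbf C^\top\boldsymbol\lambda_\perp^k.
\end{aligned}
$$

*Step 1: the recursion with $\omega=0$.* Set $y_j^k=\sum_ip_{ij}^kv_{ij}^k$ and $e^k=\|L_n^{1/2}v^k\|$. Then $\|v^k-\mathbf 1\otimes y^k\|=O(e^k)$, and the communication term does not change $y$. By Lemma 1,

$$
\begin{aligned}
y^{k+H}&=y^k-\gamma HD^kQy^k+O(\gamma e^k+\gamma^2\|y^k\|_Q),\\
e^{k+H}&\le\rho e^k+O(\gamma)(e^k+\|y^k\|_Q).
\end{aligned}
$$

Here $D^k$ is diagonal. Its $j$-th entry is the average weight of the owner of coordinate $j$, and lies in $[\sigma/(2N),2/(\sigma N)]$.

Put $U^k=\|y^k\|_Q+\sqrt\gamma\,e^k$. Since $\eta\|y\|_Q^2\le\|Qy\|^2\le\ell_F\|y\|_Q^2$, for small $\gamma$ we get

$$U^{k+H}\le\Big(1-\frac{\gamma H\sigma\eta}{3N}\Big)U^k,\qquad\|y^{k+H}-y^k\|\le\frac{3\gamma H\sqrt{\ell_F}}{\sigma N}U^k.$$

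Hence $v^k$ converges geometrically to $\mathbf 1\otimes y^\infty$, where $y^\infty\in\ker Q$ and $\|y^\infty-y^0\|\le9\sqrt{\ell_F}\,U^0/(\sigma^2\eta)$. This is (9), with an error $O(\sqrt\gamma\Delta)$. The estimates hold uniformly over starting times.

*Step 2: the dual variables.* Fix $\gamma$. Constants may now depend on $\gamma$, but not on $\beta$. Take all sums over an arbitrary finite horizon, and put $\mathcal W=\sum_k\|\omega^k\|$. Let $|v|$ be the distance from $v$ to $\mathbf 1\otimes\ker Q$. Step 1 and superposition give

$$\sup_k\|v^k\|+\sum_k|v^k|+\sum_k\|v^{k+1}-v^k\|=O(\Delta+\mathcal W).$$

The mean multiplier starts at zero and obeys

$$\bar\lambda^{k+1}=\big(I-\tfrac\beta NCB\big)\bar\lambda^k+\tfrac\beta NC\mathcal Rv^k.$$

Here $CB$ is symmetric and positive semidefinite, and $C\mathcal Rv=O(|v|)$. For small $\beta$, each eigencomponent of the impulse response is monotone after its initial jump. Thus $\bar\lambda$ has total variation $O(\beta)(\Delta+\mathcal W)$, and $\boldsymbol x=\mathcal Rv-B\bar\lambda$ has total variation $O(\Delta+\mathcal W)$.

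Set $\theta=L_m\boldsymbol z-\frac\beta\tau\Pi\mathbf C\boldsymbol x$. Then $\theta^0=O(\beta\Delta)$, and

$$\boldsymbol\lambda_\perp^{k+1}=(I-\tau L_m)\boldsymbol\lambda_\perp^k-\tau\theta^k,\qquad\theta^{k+1}=\theta^k+\tau L_m^2\boldsymbol\lambda_\perp^k-\tfrac\beta\tau\Pi\mathbf C(\boldsymbol x^{k+1}-\boldsymbol x^k).$$

For each eigenvalue $s>0$ of $L$, the two corresponding eigenvalues of this system have squared modulus $1-\tau s+\tau^2s^2<1$. Therefore $\sum_k(\|\boldsymbol\lambda_\perp^k\|+\|\theta^k\|)=O(\beta)(\Delta+\mathcal W)$.

It follows that $\mathcal W=O(\beta)(\Delta+\mathcal W)$. For small $\beta$, this gives $\mathcal W=O(\beta\Delta)$, uniformly in the horizon, and hence the required $O(\Delta)$ bounds. Moreover, $v^k$ converges to a point of $\mathbf 1\otimes\ker Q$ within $O(\beta\Delta)$ of the limit in Step 1. The limit of $\bar\lambda^k$ satisfies $CB\bar\lambda=0$, and therefore $B\bar\lambda=0$. So $\hat{\boldsymbol x}^k$ has the same limit as $v^k$, which proves (9).

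In the original coordinates, Theorem 1 gives $\|y-\boldsymbol x^\circ\|\le c_0N^{-\vartheta(\sigma)}\Delta$, and (10) follows. ■

## V. Illustrative examples: capture by a minority

The *optimistic rule* sets $a_i^k=1$ if the neighbors pull agent $i$ upwards, that is, if $(Lu^k)_i<0$, and $a_i^k=\sigma$ otherwise. We apply it to the initial opinion $u^0=\mathbf 1_{\mathcal S}$, for which the consensus equals $p(\mathcal S)$.

A *controlled walk* $Y$ jumps at rates $a_sw_{ij}$, where the speed $a_s\in[\sigma,1]$ is predictable. It is a slowed-down copy of $X$.

*Lemma 4:* Suppose that, for some $t$ and from every starting vertex, some controlled walk satisfies $\mathbb P(Y_t\in\mathcal S)\ge1-\epsilon$, where $\epsilon>0$. Then the optimistic rule gives $p(\mathcal S)\ge1-2\epsilon$ for all sufficiently small $\kappa$. □

*Proof:* Let $u$ solve $\dot u=\max(-Lu,-\sigma Lu)$ componentwise, with $u(0)=\mathbf 1_{\mathcal S}$. This is the network version of the dynamic programming equation in [9]. For every control, $u_{Y_s}(t-s)$ is a supermartingale, so $\min_iu_i(t)\ge1-\epsilon$. The optimistic dynamics is the Euler scheme for this Lipschitz equation, and its minimum never decreases. ■

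### A. The cycle

An arbitrarily weak bias suffices for capture. The result is a discrete relative of the singular parabolic measures of Fabes and Kenig [11].

*Theorem 3:* For every $\sigma\in(0,1)$ there are $b\in\mathbb N$ and $c>0$ with the following property. On the unweighted cycle with $N=b^J$ agents, the optimistic rule with sufficiently small $\kappa$ gives power $1-O_\sigma(1/J)$ to a coalition of size at most $N^{1-c}$. □

*Proof:* Let $\mu=(1-\sigma)/(1+\sigma)$ and $\chi_i(v)=\cos(2\pi v/b^i)$, with $b\ge3$. Define

$$\mathcal S=\Big\{v:\sum_{i=1}^J\chi_i(v)\ge\mu J/4\Big\}.$$

The Riesz product $\prod_i(1+\mu\chi_i/8)$ has mean one, because no nonempty signed sum of distinct frequencies $b^{J-i}$ vanishes modulo $N$. On $\mathcal S$ the product is at least $e^{\mu^2J/64}$, by $\log(1+y)\ge y-y^2$. Hence $|\mathcal S|\le Ne^{-\mu^2J/64}$.

Run stages $i=J,\dots,1$, of duration $Db^{2i}$ and with speed $(1-\mu)/(1+\mu\chi_i)\in[\sigma,1]$. Modulo $b^i$, the stationary density in stage $i$ is $1+\mu\chi_i$, under which $\chi_i$ has mean $\mu/2$.

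Consider $f_t(v)=\mathbb E_v\chi_i(Y_t)$ on the cycle of length $b^i$, where $16\le b^{2i}s_2(L)\le4\pi^2$. The energy $f_t^\top Lf_t$ decays at rate at least $2\sigma s_2(L)$. Therefore

$$(\max f_t-\min f_t)^2\le b^if_t^\top Lf_t\le2\pi^2e^{-32\sigma tb^{-2i}}.$$

Thus there is $D=D(\sigma)$, independent of $b$, such that $\chi_i$ has conditional mean at least $0.4\mu$ at the end of stage $i$.

The displacement $\delta_i$ during that stage has conditional second moment at most $2Db^{2i}$. It changes $\sum_{j>i}\chi_j$ by at most $4\pi|\delta_i|b^{-i-1}$. Choose $b$ so large that this quantity has conditional second moment at most $(0.1\mu)^2$.

The final value of $\sum_i\chi_i$ then dominates a sum of $J$ adapted variables with conditional means at least $0.3\mu$ and bounded conditional variances. Chebyshev's inequality and Lemma 4 conclude the proof. ■

### B. A nearly extremal tree

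*Theorem 4:* For all sufficiently small $\sigma$, let $b=1+\lceil2\log_2(1/\sigma)\rceil$. For every large $J$, there is a weighted tree with $N=b^J$ agents on which the optimistic rule, with sufficiently small $\kappa$, gives power $1-O_\sigma(1/J)$ to a coalition of size at most $N^{c_1\sigma^2\log^{11}(1/\sigma)}$. The constant $c_1$ is universal. □

*Proof:* Set $\varepsilon=96\sigma b^4$, and take $\sigma$ so small that $48b\varepsilon\le1$.

*The network.* The vertices are the strings $(v_J,\dots,v_1)$ of digits in $\{0,\dots,b-1\}$. Join two strings by an edge of weight $\varepsilon^i$ if they agree above position $i$, differ by one at position $i$, and vanish below it. An *$i$-block* consists of the $b^i$ strings with given digits above position $i$. Its *root* is the member whose last $i$ digits vanish. All edges leaving the block meet its root, and their total weight is at most $4\varepsilon^{i+1}$.

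We use two standard facts about the walk $X$ [12, Ch. 3]. The mean commute time between two vertices equals their effective resistance times the number of vertices. The mean time spent at one vertex before hitting another is at most their effective resistance.

Put $t_i=b^{i+1}\varepsilon^{-i}$. An $i$-block has resistance diameter at most $3b\varepsilon^{-i}$, so the walk restricted to it has mean hitting times at most $3t_i$. Let $\phi$ be the mean hitting time of the root inside the block, and zero outside. Then $L\phi=\mathbf 1_{\rm block}-b^i\mathbf 1_{\rm root}$. Hence the mean time spent at the root up to time $t$ is at most $b^{-i}(t+3t_i)$. For $j\ge i$, the root of a $j$-block is also the root of an $i$-block, so

$$\mathbb P(X\text{ leaves its initial }j\text{-block by time }t)\le4\varepsilon^{j+1}b^{-i}(t+3t_i).\tag{11}$$

*The control.* Run stages $i=J,\dots,2$, of duration $6bt_i$. The target in stage $i$ is the vertex of the stage's initial $i$-block that ends in $(0,b-1,0,\dots,0)$. Use speed one until the target is hit, and speed $\sigma$ afterwards. The stage *succeeds* if the walk stays in this $i$-block and ends with $v_i=0$. Failure requires one of three events.

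- The walk leaves the block before hitting the target. The resistance between root and target is at most $b\varepsilon^{1-i}$, so this has probability at most $4b\varepsilon^2$.
- The walk neither leaves the block nor hits the target. By Markov's inequality on $b$ successive intervals, this has probability at most $2^{-b}$.
- After hitting the target, the walk reaches the root. It must then leave $b-1$ successive $(i-2)$-blocks, each within a time $6\sigma bt_i$ as measured by $X$. By (11), each departure has conditional probability at most $24\sigma b^4/\varepsilon+12b\varepsilon\le1/2$. The event thus has probability at most $2^{1-b}$.

Given the past, a stage therefore fails with probability at most $5b\varepsilon^2$.

*The coalition.* Set $\xi_i=0$ if stage $i$ succeeds. Otherwise, set $\xi_i=j-i+1$, where $j\ge i$ is minimal such that the walk stays in one $j$-block throughout the stage. If the final digit $v_j$ is nonzero, with $j\ge2$, then stage $j$ failed or a later stage changed that digit. Hence at most $\sum_i\xi_i$ of these digits are nonzero.

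By (11), the conditional probability that $\xi_i\ge l$ is at most $36b^2\varepsilon^{l-1}$ for $l\ge3$. Thus $\xi_i$ has conditional mean at most $\mu:=82b^2\varepsilon^2$, and bounded conditional variance. With probability $1-O_\sigma(1/J)$, the walk ends in the set $\mathcal S$ of strings with at most $2\mu J$ nonzero digits among $v_J,\dots,v_2$. Finally,

$$|\mathcal S|\le b\,\big(eb/(2\mu)\big)^{2\mu J},\qquad\mu=O(\sigma^2b^{10}),\qquad\log\big(eb/(2\mu)\big)=O(b).$$

Lemma 4 concludes the proof. ■

*Corollary 1:* Let $\Theta(\sigma)=\liminf_{N\to\infty}\log\mathfrak m(N,\sigma)/\log N$. Then $0<\Theta(\sigma)<1$ for every $\sigma\in(0,1)$. For sufficiently small $\sigma$,

$$\frac{2^{-23}\sigma^2}{\log(288/\sigma)}\le\Theta(\sigma)\le c_1\sigma^2\log^{11}(1/\sigma).\quad\square$$

*Proof:* Theorem 1 gives $\mathfrak m(N,\sigma)\ge N^{\vartheta(\sigma)}/(2c_0)$. Theorems 3 and 4 give the upper bounds. ■

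*Remark 2:* These coalitions also select the GNE, in the setting of Theorem 2. Let their members start from a nearby v-GNE $\boldsymbol x^\bullet\in\boldsymbol x^\circ+\ker Q$, and all other agents from $\boldsymbol x^\circ$. On every coordinate, use the susceptibility sequence produced above. Then $y=\boldsymbol x^\circ+p(\mathcal S)(\boldsymbol x^\bullet-\boldsymbol x^\circ)$, and (9) gives

$$\|\boldsymbol x^*-\boldsymbol x^\bullet\|\le\big(1-p(\mathcal S)+\epsilon|\mathcal S|\big)\|\boldsymbol x^\bullet-\boldsymbol x^\circ\|,$$

where $\epsilon$ can be chosen arbitrarily small. □

*Remark 3:* In [1], a susceptibility depends only on the agent's own state. Capture in (2) persists under this restriction. The lower bounds above use only finitely many steps. For $k\ne l$, the difference $u_i^k-u_i^l$ is a nonzero polynomial in the initial opinions and the susceptibilities, as one sees by taking $u^0=e_i$ and small equal susceptibilities. After an arbitrarily small generic perturbation, the opinions of each agent during these steps are therefore distinct. Interpolation then gives continuous functions $a_i(u_i)\in[\sigma,1]$ that reproduce the sequence. These functions may oscillate rapidly, and we make no claim of capture for the three particular profiles simulated in [1]. □

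## VI. Conclusion

On a large undirected network, susceptibilities in a fixed interval $[\sigma,1]$ cannot give any single agent control of the consensus. They can, however, reduce the critical mass from a fixed fraction of the population to a power of $N$, whose exponent is $\sigma^{2+o(1)}$ as $\sigma\to0$. Both conclusions hold for the GNE selected by (1), under the local and small-step hypotheses of Theorem 2.

The logarithmic gap in Corollary 1 remains open, as does the exponent for unweighted networks. So does the extension of Theorem 2 to arbitrary initial conditions, to non-symmetric games, and to the relaxed iteration of [1].
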